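# The Exact Accuracy Exponent of Summaries for Inner-Product Pairwise Summations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the factor $\epsilon^{-2}$ in pairwise summation estimation can be reduced when the resource is the size of the summary. Fix a Lipschitz function $\phi$ that is not a polynomial. Given $n$ unit vectors in $\mathbb R^d$, the task is to estimate the average of $\phi(\langle x,y\rangle)$ within $\epsilon$ at a unit query $y$.

We construct convex sets $\Omega_p\subset\mathbb C$, independent of $\phi$, that shrink from the unit disc at $p=1$ to $[-1,1]$ at $p=2$. Let $p^*$ be the infimum of the $p<2$ for which $\phi$ is bounded and analytic inside $\Omega_p$, or $2$ if there is none. For $\gamma>p^*$, coresets of size $O(d\epsilon^{-\gamma})$ exist. For $\gamma<p^*$, no summary of $\mathrm{poly}(d,\log n)\,\epsilon^{-\gamma}$ bits works in general.

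The sets are given by a variational formula, and we prove explicit inner and outer bounds on them. For the logistic loss $\log(1+e^{\beta t})$, the exponent is $1$ exactly when $\beta\le\pi$. It then passes through every value in $(1,2)$, and it lies between $1.34$ and $1.38$ at $\beta=10$. The outer bound also gives an adaptive and dynamic data structure with polynomial update time, whose query time at $\beta=10$ is $\mathrm{poly}(d)\,\widetilde O(\epsilon^{-1.38})$.

## 1 Introduction

For a multiset $X\subset\mathcal S^{d-1}$ and a function $\phi:[-1,1]\to\mathbb R$, Pairwise Summation Estimation (PSE) asks for
$$\mathrm{PSE}_X(y)=\frac1{|X|}\sum_{x\in X}\phi(\langle x,y\rangle),\qquad y\in\mathcal S^{d-1}.$$
Softmax normalizers, kernel densities on the sphere and empirical risks of linear models all have this form. Charikar and Siminelakis [CS19] estimate such sums by multi-resolution hashing. Adam-Hash, due to Qin, Reddy, Song, Xu and Zhuo [QRS+22], adds insertions, deletions and adaptive queries for convex Lipschitz pairwise functions.

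### 1.1 The Need for a Sharp Accuracy Exponent

Every bound for Adam-Hash, including its number of hash tables, contains the factor $\epsilon^{-2}V(\tau)$. Here $V(\tau)$ is a relative variance at density threshold $\tau$. For a fixed positive $\phi$, we may take $\tau$ constant, and relative and additive error agree up to constants. What remains is $\epsilon^{-2}$, the rate of uniform sampling.

Two extremes are understood. Kernels with a rapidly converging Taylor series have coresets of size about $\sqrt d/\epsilon$ [KL19]. The kernel $|t|$ needs $\widetilde\Omega(\epsilon^{-2})$ bits [LWW21]. Neither result covers the logistic loss with a large parameter $\beta$, although it is convex and smooth. We find the optimal exponent for every Lipschitz kernel.

### 1.2 Our Result: The Singularities Determine the Exponent

**Definition 1.1 (Summaries and coresets).** An *$\epsilon$-summary of $s$ bits* is an encoder and a decoder with shared randomness. The encoder maps each $X$ with $|X|\le n$ to $s$ bits. For each fixed $X$ and $y$, the decoder returns $\mathrm{PSE}_X(y)\pm\epsilon$ with probability at least $2/3$. An *$\epsilon$-coreset* of $X$ is a multiset $S$ of points of $X$ with $|\mathrm{PSE}_S(y)-\mathrm{PSE}_X(y)|\le\epsilon$ for all $y$.

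**Definition 1.2 (The sets $\Omega_p$).** A *configuration* in dimension $d$ consists of finitely many vectors $x_i,y_j$ in the unit ball of $\mathbb R^d$, with probability weights $\mu_i,\nu_j$. For continuous $f:[-1,1]\to\mathbb C$, put
$$K_f=\big(\sqrt{\mu_i\nu_j}\,f(\langle x_i,y_j\rangle)\big)_{i,j}.$$
Let $N_p(f;d)$ be the supremum of the Schatten norm $\|K_f\|_p$ over these configurations, and let $N_p(f)=\sup_dN_p(f;d)$. For $1\le p\le2$, define
$$h_p(\zeta)=\sup_{u>0}\frac{\log N_p(e^{u\zeta t})}{u},\qquad \Omega_p=\{z:\operatorname{Re}(\zeta z)\le h_p(\zeta)\text{ for all }\zeta\in\mathbb C\}.$$
Let $p^*(\phi)$ be the infimum of the $p\in[1,2)$ for which $\phi|_{(-1,1)}$ has a bounded analytic extension to $\operatorname{int}\Omega_p$. If there is no such $p$, let $p^*(\phi)=2$.

**Technical contributions.**

- For every Lipschitz $\phi$ that is not a polynomial, $p^*(\phi)$ is the optimal exponent of $1/\epsilon$ for both coresets and summaries, when polynomial factors in $d$ and $\log n$ are allowed (Theorem 6.1). Polynomials are excluded because $\mathrm{poly}(d)$ moments summarize them.
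- We bound $\Omega_p$ explicitly from both sides (Theorem 7.1). For the logistic loss and the sigmoid, this locates a transition at $\beta=\pi$, with $p^*-1\sim\eta/\log(1/\eta)$ at $\beta=\pi(1+\eta)$ as $\eta\downarrow0$. It also shows that every exponent in $[1,2]$ occurs for a convex kernel.
- For kernels analytic near the outer bound on $\Omega_p$, with $1<p<2$, we give an adaptive and dynamic structure with query exponent $p$ (Theorem 8.1).

These results have three limits. We have no closed form for $\Omega_p$. The lower bound concerns size and not time, and it excludes a uniform bound without asserting hardness at every $\epsilon$. The optimal coresets come without an efficient construction: the efficient structure attains only the outer bound, and its polynomial update time is larger than that of Adam-Hash.

**Roadmap.** Sections 2–4 cover earlier work, the proof ideas and the tools. Section 5 links Schatten norms to analytic continuation. Section 6 proves the main theorem, and Section 7 proves the explicit bounds. Section 8 gives the data structure, and Section 9 concludes.

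## 2 Related Work

**Pairwise summation estimation.** Hashing-based methods [CS17, CS19, BIW19, QRS+22] improve the dependence on $\tau$ and keep the factor $\epsilon^{-2}$. Discrepancy gives exponent $1$ for positive definite Lipschitz kernels [PT20], for rapidly converging power series [KL19], and for a class of smooth radial kernels [CKW24]. Chen et al. [CFI+26] prove nearly tight space bounds for the softmax kernel in polylogarithmic dimension. Our upper bounds use the halving scheme of this literature.

**Lower bounds.** The closest result is due to Li, Wang and Woodruff [LWW21]. They use hypercube eigenvalues to prove a bound of $\widetilde\Omega(\epsilon^{-2})$ bits for $|t|^r$ when $r$ is not an even integer. Our passage from summaries to singular values is the volume argument behind Carl's inequality [Car81].

**Analytic tools.** The case $p=1$ is closely related to Schoenberg's theorem [Sch42]. Lafforgue and de la Salle [LdlS11] derive regularity from Schatten bounds through spherical harmonics. Our continuation argument is a Banach algebra version of expansions on lemniscates [Wal35]. The outer bound adapts the calculation of entangling rates in [DVC+01], and its scalar optimization resembles [LP95].

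## 3 Technique Overview

Summaries with exponent $p$ correspond to bounds on Schatten $p$-norms, up to an arbitrarily small loss in $p$. Discrepancy gives one direction and volume gives the other. The main task is therefore to decide which functions have $N_p(f;d)\le\mathrm{poly}(d)$.

By Cauchy's formula, it suffices that $f$ be analytic near the set of $w$ where the powers of $(w-t)^{-1}$ have super-exponential norms. The converse is harder, because the singularities of $f$ could be complicated and could cancel on any given configuration. We concatenate configurations with random weights. The Hermite–Genocchi formula turns this concatenation into multiplication of rational functions. Thus $f$ defines a bounded functional on a commutative Banach algebra, and a resolvent in that algebra continues $f$ analytically. Applying this continuation in two variables shows that the set above is convex and equals $\Omega_p$.

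For the outer bound, we grow an ellipsoid that contains the vector $(e^{u\zeta\langle x_i,y\rangle})_i$ for every query $y$. Containment has a small semidefinite certificate, which makes the construction efficient.

## 4 Preliminary

**Notation.** For a matrix, $\|A\|_p$ is the $\ell_p$ norm of its singular values. For a function, $\|f\|_\infty$ is its maximum modulus on $[-1,1]$. We write $\theta=2/p-1$ and take $\epsilon,\delta\in(0,1/2)$. Implied constants may depend on $\phi$ and on the exponents, but not on $d,n,\epsilon,\delta$.

We let $Y$ be an $\epsilon$-net of $\mathcal S^{d-1}$ with $\log|Y|=O(d\log(1/\epsilon))$. For Lipschitz $\phi$, two PSE functions that are $\epsilon$-close on $Y$ are $O(\epsilon)$-close everywhere. By Hoeffding's inequality, $O(\epsilon^{-2}\log(|Y|/\delta))$ samples from a distribution reproduce its PSE on $Y$ within $\epsilon$, with probability $1-\delta$.

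**Fact 4.1.** Let $1\le p\le2$.

1. $\|f\|_\infty=N_2(f)\le N_p(f)$, and $N_p(t^k)\le1$.
2. $|\operatorname{Re}\zeta|=h_2(\zeta)\le h_p(\zeta)\le|\zeta|$, and $h_p(\zeta)=h_p(-\zeta)=h_p(\bar\zeta)$. Also, $h_p(\zeta)$ is nonincreasing in $p$ and convex in $1/p$.
3. $h_p(\zeta)\ge\frac1{pu}\log\big(|\cosh u\zeta|^p+|\sinh u\zeta|^p\big)$ for all $u>0$. In particular, $h_p(i)>0$ when $p<2$.

*Proof.* One-point configurations give $N_p(f)\ge\|f\|_\infty$, and clearly $\|K_f\|_2\le\|f\|_\infty$. Tensor powers of the vectors write $K_{t^k}$ as a product of two matrices of Frobenius norm at most $1$. Part 2 follows from part 1, the exponential series, the symmetries $y\mapsto-y$ and $f\mapsto\bar f$, and Hölder's inequality. For part 3, take $x$ and $y$ uniform on $\{\pm1\}$. ∎

A *test measure* in dimension $d$ is a measure $\lambda=\sum_{i,j}B_{ij}\sqrt{\mu_i\nu_j}\,\delta_{\langle x_i,y_j\rangle}$, built from a configuration and a matrix with $\|B\|_{p/(p-1)}\le1$. By duality, $N_p(f;d)=\sup_\lambda|\int f\,d\lambda|$. Point masses on $[-1,1]$ are test measures in dimension $1$.

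**Fact 4.2 (Concatenation).** Let $\lambda_1,\dots,\lambda_m$ be test measures in dimensions $d_1,\dots,d_m$, and let $s_l$ be reals with $\sum_l|s_l|\le1$. The image of $\lambda_1\otimes\dots\otimes\lambda_m$ under $(t_l)\mapsto\sum_l s_lt_l$ is a test measure in dimension $\sum_ld_l$.

*Proof.* Concatenate the vectors $\sqrt{|s_l|}\,x^{(l)}$ on one side and $\operatorname{sgn}(s_l)\sqrt{|s_l|}\,y^{(l)}$ on the other. Use product weights and the tensor product of the matrices $B$. Schatten norms are multiplicative under tensor products. ∎

It follows that $N_p(e^{\zeta t})^m\le N_p(e^{m\zeta t})$. It also follows that, for a test measure $\lambda$ in dimension $d_0$ and $|s|+|s'|\le1$,
$$N_p\Big(t\mapsto\int f(st+s't')\,d\lambda(t');\ d\Big)\le N_p(f;d+d_0).\tag{1}$$

We use two results from discrepancy theory.

**Theorem 4.3 ([Ban98, MNT20]).** For a real matrix $K$ with $M$ rows, let $\Gamma(K)$ be the maximum of $\|(\sqrt{\nu_j\mu_i}K_{ji})_{j,i}\|_1$ over probability weights $\mu,\nu$. This is the $\gamma_2$ norm of $K$. Some sign vector $\chi$ satisfies $\max_j|(K\chi)_j|=O(\Gamma(K)\sqrt{\log(2M)})$.

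**Theorem 4.4 ([BDGL18]).** Given vectors $v_i$ of length at most $1$, one can sample signs $\chi_i$ in polynomial time such that $\Pr[|\sum_i\chi_i\langle v_i,a\rangle|>s]\le2e^{-cs^2}$ for every unit vector $a$ and every $s>0$. Here $c>0$ is an absolute constant.

## 5 Schatten Norms and Analytic Continuation

Call a continuous function $f$ *$(A,C)$-tame* for $p$ if $N_p(f;d)\le A(1+d)^C$ for all $d$, where $C\ge0$.

**Theorem 5.1.** Let $1\le p<q<2$.

1. $\Omega_p$ has support function $h_p$, that is, $h_p(\zeta)=\max_{z\in\Omega_p}\operatorname{Re}(\zeta z)$. Its interior contains $(-1,1)$.
2. A function that is tame for $p$ extends analytically to $\operatorname{int}\Omega_p$. The extension is bounded on $\operatorname{int}\Omega_q$.
3. Suppose that a real Lipschitz $\phi$ has a bounded analytic extension to $\operatorname{int}\Omega_p$. For each $\epsilon$, some real $\psi$ satisfies $\|\psi-\phi\|_\infty=O(\epsilon)$ and $N_q(\psi)=O(\log(1/\epsilon))$.

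*Proof.* The three parts are Lemmas 5.5, 5.7 and 5.8. ∎

### 5.1 Starting with a Small Disc

**Lemma 5.2.** There are $c=c(p)\in(0,1)$ and $C'=C'(p,C)$ such that every $(A,C)$-tame $f$ is analytic at $0$, with $|f^{(k)}(0)|\le C'A\,k!\,c^{-k}$.

*Proof.* Let $d\ge3$ and $N=N_p(f;d)$. The operator with kernel $f(\langle x,y\rangle)$ on $L^2(\mathcal S^{d-1})$, with the uniform probability measure, is a norm limit of operators with step kernels that come from configurations. By Fatou's lemma, its Schatten $p$-norm is at most $N$.

By the Funk–Hecke formula, it acts as a scalar $\ell_k$ on the spherical harmonics of degree $k$. For $k>d$, these have dimension $D_k\ge\binom{k+d-2}{d-2}\ge2^{d-2}$. Since $|\ell_k|\le ND_k^{-1/p}$,
$$\sum_{k>d}D_k|\ell_k|^2\le N^p\sup_{k>d}|\ell_k|^{2-p}\le N^2\,2^{-\theta(d-2)}.$$
The left side is the squared distance from $f$ to the polynomials of degree at most $d$, in $L^2$ of the law of $\langle x,y\rangle$. This law has density at least $\frac12(1-t^2)^{d/2}$. Choose $a>0$ with $1-a^2=2^{-\theta}$. We obtain polynomials $P_d$ of degree at most $d$ with
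$$\|f-P_d\|_{L^2[-a,a]}\le3A(1+d)^C\,2^{-\theta d/4}.$$

A polynomial $P$ of degree $d$ is bounded on $[-a,a]$ by $(d+1)(2a)^{-1/2}\|P\|_{L^2[-a,a]}$. On the Bernstein ellipse with foci $\pm a$ and parameter $\varrho$, this bound grows by at most $\varrho^d$. Take $\varrho=2^{\theta/8}$. Then $P_3+\sum_{d\ge3}(P_{d+1}-P_d)$ converges uniformly inside the ellipse to an extension of $f$ bounded by $C'A$. Cauchy's estimates finish the proof. ∎

### 5.2 From a Small Disc to the Whole Set

Call $w\notin[-1,1]$ *regular* if there is an $M$ such that
$$N_p\big((w-t)^{-k}\big)\le M^k\quad\text{for all }k\ge1.\tag{2}$$
Let $\Sigma_p\supset[-1,1]$ be the set of all other points. We will show that $\Sigma_p=\Omega_p$.

**Lemma 5.3.** $\Sigma_p$ is compact and star-shaped about $0$. For every open $U\supset\Sigma_p$ there is a $C_U$ such that $N_p(f)\le C_U\sup_U|f|$ for all $f$ analytic on $U$.

*Proof.* Expanding in powers of $t$ shows that every $w$ with $|w|>1$ is regular. If (2) holds at $w$ and $|w'-w|<1/M$, the binomial series gives (2) at $w'$ with constant $M/(1-M|w'-w|)$. Hence the regular set is open, and $N_p((w-t)^{-1})$ is locally bounded on it.

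For $0<s\le1$ we have $(w/s-t)^{-k}=s^k(w-st)^{-k}$. By (1), $w/s$ is regular whenever $w$ is, so $\Sigma_p$ is star-shaped. The last claim is Cauchy's formula on a cycle in $U$ that surrounds $\Sigma_p$. ∎

**Lemma 5.4 (Continuation).** Let $f$ be $(A,C)$-tame and let $0<b<1$. Then $F(t)=f(bt)$ extends analytically to a neighborhood of $\Sigma_p$. On $\Sigma_p$, the extension is bounded by $C''A$, where $C''$ depends only on $p,b,C$.

*Proof.* **Step 1: derivatives.** Let $\lambda$ be a test measure in dimension $d$. By (1), the function $t\mapsto\int f((1-b)t+bt')\,d\lambda(t')$ is $(A(1+d)^C,C)$-tame. Apply Lemma 5.2 to it. Point masses show that $F$ is analytic near $[-1,1]$. General $\lambda$ give
$$\Big|\int\frac{F^{(k)}}{k!}\,d\lambda\Big|\le C'A(1+d)^CM^k,\qquad M=\frac1{c(1-b)}>1.\tag{3}$$

**Step 2: a functional on rational functions.** Let $\mathcal R$ be the algebra of rational functions of $z$ that are bounded at infinity and have all their poles in $[-1,1]$. For $R\in\mathcal R$, let $\ell(R)$ be the sum of the residues of $FR$ at these poles.

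A *generator* of degree $k\ge1$ and dimension $d$ is a function $\int(z-t)^{-k}d\lambda(t)$, where $\lambda$ is a test measure in dimension $d$. A *monomial* is a product of generators, possibly empty. Its degree $k$ and dimension $d$ are the sums over its factors, and its *weight* is $(1+d)^CM^k$. By partial fractions, monomials span $\mathcal R$.

For $t_1,\dots,t_k\in[-1,1]$, with repetitions allowed, the number $\ell(\prod_i(z-t_i)^{-1})$ is a divided difference of $F$. The Hermite–Genocchi formula (see [dB05]) states that
$$\ell\Big(\prod_{i=1}^k\frac1{z-t_i}\Big)=\frac1{(k-1)!}\,\mathbb E_s\,F^{(k-1)}\Big(\sum_is_it_i\Big),$$
where $s$ is uniform on the probability simplex. Given a nonempty monomial, repeat the variable of each generator as many times as its degree, and integrate against the product of the test measures. For each fixed $s$, Fact 4.2 and (3) apply. Therefore $|\ell(R)|\le C'A\cdot\mathrm{weight}(R)$ for every monomial $R$. This includes $R=1$, since $\ell(1)=0$.

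**Step 3: a Banach algebra.** Define $\|R\|$ as the infimum of $\sum_i|c_i|\,\mathrm{weight}(R_i)$ over finite expansions $R=\sum_ic_iR_i$ into monomials. This seminorm is submultiplicative, because $1+d+d'\le(1+d)(1+d')$. Evaluation at infinity shows that $\|1\|=1$.

Dividing by the null ideal and completing gives a commutative unital Banach algebra $\mathcal B$. It depends only on $p,b,C$. By Step 2, $\ell$ extends to $\mathcal B$ with norm at most $C'A$.

**Step 4: the resolvent.** Let $g=1/z\in\mathcal R$. We claim that $1-wg$ is invertible in $\mathcal B$ for every $w\in\Sigma_p$. Otherwise, some character $\omega$ of $\mathcal B$ satisfies $w\,\omega(g)=1$. For $t\in[-1,1]$, apply $\omega$ to the identity $(1-tg)(z-t)^{-1}=g$. This shows that $w\ne t$ and $\omega((z-t)^{-1})=(w-t)^{-1}$. Hence $\omega(R)=R(w)$ on $\mathcal R$.

Characters have norm $1$. So every generator $R$ of degree $k$ and dimension $d$ satisfies
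$$|R(w)|^m\le\|R^m\|\le(1+md)^CM^{km}.$$
Letting $m\to\infty$ gives $|R(w)|\le M^k$. Taking the supremum over test measures gives (2), which contradicts $w\in\Sigma_p$.

The function $w\mapsto\ell(g(1-wg)^{-1})$ is therefore analytic near $\Sigma_p$. Near $0$, it equals $\sum_k\ell(g^{k+1})w^k$, the Taylor series of $F$. By the identity theorem, it agrees with $F$ on $[-1,1]$. On $\Sigma_p$, its modulus is at most $C'A\max_{w\in\Sigma_p}\|g(1-wg)^{-1}\|$. ∎

### 5.3 Convexity

**Lemma 5.5.** $\Sigma_p=\Omega_p$, and part 1 of Theorem 5.1 holds.

*Proof.* Fix $b<1$. Since $\Sigma_p$ is connected, Lemma 5.4 with $C=0$ gives
$$|f(bz)|\le C''N_p(f)\quad\text{for entire }f\text{ and }z\in\Sigma_p.\tag{4}$$

Let $z=sz_1+(1-s)z_2$ with $z_1,z_2\in\Sigma_p$ and $s\in[0,1]$. Let $P$ be a polynomial. By (1) and (4), every test measure $\lambda$ satisfies
$$\Big|\int P(sbz_1+(1-s)t')\,d\lambda(t')\Big|\le C''N_p(P).$$
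This bounds $N_p$ of the integrand. A second use of (4) gives $|P(bz)|\le(C'')^2N_p(P)$.

Apply this to $P^m$, use Lemma 5.3,let $m\to\infty$, and shrink $U$. We get $|P(bz)|\le\max_{\Sigma_p}|P|$. A compact star-shaped set has connected complement, so Runge's theorem implies $bz\in\Sigma_p$. Letting $b\to1$ proves that $\Sigma_p$ is convex.

Let $h$ be its support function. By Lemma 5.3,
$$N_p(e^{\zeta t})^m\le N_p(e^{m\zeta t})\le C_U\sup_{z\in U}|e^{m\zeta z}|.$$
Letting $m\to\infty$ and shrinking $U$ gives $h_p\le h$. Conversely, (4) gives $e^{ubh(\zeta)}\le C''N_p(e^{u\zeta t})$. Letting $u\to\infty$ and then $b\to1$ gives $h\le h_p$.

By symmetry and convexity, $\Omega_p$ contains $\pm ih_p(i)$. It therefore contains the rhombus with vertices $\pm1$ and $\pm ih_p(i)$, which is nondegenerate by Fact 4.1. ∎

### 5.4 The Endpoints

All the sets $\Omega_p$ have $\pm1$ on their boundary. The next lemma shows that they are strictly nested elsewhere, with strictly nested corners.

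**Lemma 5.6.** There is a $b<1$ such that every point of $\Omega_q$ has the form $\pm(1-s)+sbz$, with $s\in[0,1]$ and $z\in\Omega_p$.

*Proof.* Since $0\in\Omega_p$, the points of this form make up the convex hull of $\{\pm1\}\cup b\Omega_p$. By symmetry, it suffices to prove
$$h_q(e^{i\alpha})\le\max\{\cos\alpha,\ b\,h_p(e^{i\alpha})\}\qquad(0\le\alpha\le\pi/2).$$
Write $1/q=(1-\sigma)/p+\sigma/2$. Let $\alpha_0$ be the largest angle in $[0,\pi/2]$ with $h_p(e^{i\alpha_0})=\cos\alpha_0$. Then $\alpha_0<\pi/2$. Put $\alpha_1=(1-\sigma)\alpha_0+\sigma\pi/2$.

Fix a configuration and $u>0$. On the strip $0\le\operatorname{Re}v\le1$, consider the matrix $K_f$ for
$$f(t)=e^{\zeta(v)(t-1)},\qquad\zeta(v)=u\exp\big(i\alpha_0+iv(\pi/2-\alpha_0)\big).$$
It is analytic in $v$, and it is bounded because $\operatorname{Re}\zeta(v)\ge0$. Its $p$-norm is at most $1$ when $\operatorname{Re}v=0$, and its $2$-norm is at most $1$ when $\operatorname{Re}v=1$. The three-lines theorem for Schatten classes bounds its $q$-norm at $v=\sigma$ by $1$. Thus $h_q(e^{i\alpha_1})\le\cos\alpha_1$. Since $h_q$ is sublinear and $h_q(1)=1$, we get $h_q(e^{i\alpha})\le\cos\alpha$ on $[0,\alpha_1]$.

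On $[\alpha_1,\pi/2]$ we have $\cos\alpha<h_p(e^{i\alpha})$. Fact 4.1 gives $h_q\le(1-\sigma)h_p+\sigma\cos\alpha<h_p$ there, and compactness provides $b$. ∎

**Lemma 5.7.** Part 2 of Theorem 5.1 holds.

*Proof.* Lemmas 5.4 and 5.5 extend $f$ to $b\operatorname{int}\Omega_p$ for each $b<1$. These extensions agree and cover $\operatorname{int}\Omega_p$.

For $0<s\le1$, the function $f(\pm(1-s)+st)$ is $(2^CA,C)$-tame by (1). Its extension is $z\mapsto f(\pm(1-s)+sz)$. Lemma 5.4 bounds this extension on $b\Omega_p$, uniformly in $s$. Now apply Lemma 5.6. ∎

**Lemma 5.8.** Part 3 of Theorem 5.1 holds.

*Proof.* Let $\rho=1-\epsilon$ and $\psi(t)=\phi(\rho^2t)$. Then $\|\psi-\phi\|_\infty=O(\epsilon)$.

For $w\notin\Omega_q$, choose $|\zeta|=1$ with $\operatorname{Re}(\zeta w)-h_q(\zeta)=\operatorname{dist}(w,\Omega_q)$. The identity $(w-t)^{-1}=\zeta\int_0^\infty e^{u\zeta(t-w)}du$ gives $N_q((w-t)^{-1})\le1/\operatorname{dist}(w,\Omega_q)$. Cauchy's formula on $\rho^{-1}\partial\Omega_p$ now gives
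$$N_q(\psi)=O\Big(\int_{\partial\Omega_p}\frac{|dz|}{\operatorname{dist}(z/\rho,\Omega_q)}\Big).$$

Let $\Omega_p$ contain the disc of radius $r_0$ about $0$, and let $z\in\partial\Omega_p$. A supporting line at $z$ shows that the denominator is at least $r_0\epsilon$.

By Lemma 5.6, each $a\in\Omega_q$ lies within $2s$ of $1$ or $-1$, for an $s$ such that the disc of radius $s(1-b)r_0$ about $a$ lies in $\Omega_p$. Hence $|z-a|\ge s(1-b)r_0$, and so $\min_\pm|z\mp1|=O(|z-a|)$. Since $|z/\rho-z|\le2\epsilon$, the denominator is at least a constant times $\epsilon+\min_\pm|z\mp1|$.

A convex curve has length $O(r)$ inside any disc of radius $r$. Summing over dyadic distances from $\pm1$ bounds the integral by $O(\log(1/\epsilon))$. ∎

## 6 The Optimal Accuracy Exponent

**Theorem 6.1 (Main result).** Let $\phi:[-1,1]\to\mathbb R$ be Lipschitz and not a polynomial.

1. If $\gamma>p^*(\phi)$, every $X\subset\mathcal S^{d-1}$ has an $\epsilon$-coreset of size $O(d\epsilon^{-\gamma})$.
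2. If $\gamma<p^*(\phi)$, there is no $C$ such that $\epsilon$-summaries of $C(d\log n)^C\epsilon^{-\gamma}$ bits exist for all $d,n\ge2$ and all $\epsilon\in(0,1/2)$.

*Proof.* Part 1 is Lemma 6.3, and part 2 is Lemma 6.5. ∎

Rounding coreset points to the net costs $O(d\log(1/\epsilon))$ bits each, so the two exponents match. The lower bound holds for a static data set and one non-adaptive query. The upper bound is deterministic and holds for all queries. Adaptive queries therefore do not change the exponent.

### 6.1 Upper Bound

**Lemma 6.2 (Halving).** Suppose that $\|\psi-\phi\|_\infty=O(\epsilon)$ and $\Delta\ge1$. Suppose also that any $m$ points have signs $\chi_i$ with
$$\Big|\sum_i\chi_i\Big|\le\Delta m^{1-1/p},\qquad\max_{y\in Y}\Big|\sum_i\chi_i\psi(\langle x_i,y\rangle)\Big|\le\Delta m^{1-1/p}.$$
Then every $X$ has an $O(\epsilon)$-coreset of size $O((\Delta/\epsilon)^p)$.

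*Proof.* Start with an accurate sample whose size is a power of two. At size $m$, flip at most $\Delta m^{1-1/p}$ signs to balance them, and keep the positive half. This changes the averages of $\psi$ on $Y$ by $O(\Delta m^{-1/p})$. Stop once $m\le2(\Delta/\epsilon)^p$. The errors form a geometric series with sum $O(\epsilon)$. Replacing $\psi$ by $\phi$, and $Y$ by the sphere, costs another $O(\epsilon)$. ∎

**Lemma 6.3.** Part 1 of Theorem 6.1 holds.

*Proof.* If $p^*=2$, sampling suffices. Otherwise, choose $p^*<p<q<\min\{\gamma,2\}$ and take $\psi$ from Theorem 5.1.

A matrix with $m$ columns satisfies $\|K\|_1\le m^{1-1/q}\|K\|_q$. Hence the matrix $(\psi(\langle x_i,y\rangle))_{y\in Y,\,i\le m}$, with an all-ones row appended, has $\Gamma\le1+m^{1-1/q}N_q(\psi)$. Theorem 4.3 gives the hypothesis of Lemma 6.2 with exponent $q$ and $\Delta=O(\sqrt d\log^{3/2}(1/\epsilon))$. Rescaling $\epsilon$ gives size $O(d\epsilon^{-\gamma})$. ∎

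### 6.2 Lower Bound

**Lemma 6.4.** Suppose that summaries as in part 2 of Theorem 6.1 exist for some $\gamma\ge0$. For each $p>\gamma$, including $p<1$, there is a $C_p$ such that $\|K_\phi\|_p^p\le C_p(1+d)^{C_p}$ for every configuration in dimension $d$.

*Proof.* Lift the configuration to $\mathcal S^{d+1}$ by adding one coordinate to the $x_i$ and a different one to the $y_j$. Inner products are unchanged. Let $Y$ be the net of this sphere and let $L=\log|Y|$. Let $s$ be the summary size for $n=O(L/\epsilon^2)$ points.

Take a maximal family of such data sets whose PSE functions pairwise differ by more than $2\epsilon$ somewhere on $Y$. Medians over $O(L)$ independent summaries are accurate on all of $Y$ with probability at least $1/2$, and they then identify the member of the family. Some fixing of the randomness identifies half of the members. So the family has size $2^{O(Ls)}$. By maximality and sampling, the functions $\mathrm{PSE}_\pi$ of all distributions $\pi$ are covered by $2^{O(Ls)}$ uniform balls of radius $O(\epsilon)$.

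For a real vector $v$ with $\|v\|_2\le1$, we have $\sum_i|v_i|\sqrt{\mu_i}\le1$. Splitting $v$ by sign gives
$$\sum_iv_i\sqrt{\mu_i}\,\phi(\langle x_i,y\rangle)=a\,\mathrm{PSE}_\pi(y)-a'\,\mathrm{PSE}_{\pi'}(y),\qquad a,a'\in[0,1].$$
Round $a$ and $a'$ to multiples of $\epsilon$. The image of the unit ball under $K_\phi^\top$ is then covered by $2^{O(Ls)}$ Euclidean balls of radius $C_1\epsilon$, for a constant $C_1$.

If $j$ singular values exceed $2C_1\epsilon$, the image contains a $j$-dimensional ball of radius $2C_1\epsilon$. Comparing volumes gives
$$j=O(Ls)\le\mathrm{poly}(d,\log(1/\epsilon))\,\epsilon^{-\gamma}.$$
All singular values are at most $\|\phi\|_\infty$. Summing their $p$-th powers over dyadic values of $\epsilon$ proves the claim. ∎

**Lemma 6.5.** Part 2 of Theorem 6.1 holds.

*Proof.* Assume that the summaries exist, with $0\le\gamma<p^*$. If $p^*>1$, choose $\max\{\gamma,1\}<p<q<p^*$. By Lemma 6.4, $\phi$ is tame for $p$. Theorem 5.1 makes it bounded and analytic on $\operatorname{int}\Omega_q$, which contradicts $q<p^*$.

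If $p^*=1$, choose $\gamma<p<1$. Here $\phi$ is analytic on $(-1,1)$ and is not a polynomial, so $\phi^{(k)}(0)\ne0$ for arbitrarily large $k$. Take the uniform configuration on $\{\pm d^{-1/2}\}^d$. With independent uniform signs $\xi_i$, the matrix $K_\phi$ has the eigenvalue
$$\mathbb E\Big[\xi_1\cdots\xi_k\,\phi\Big(\frac1d\sum_i\xi_i\Big)\Big]=d^{-k}\big(\phi^{(k)}(0)+o(1)\big)\qquad(d\to\infty)$$
with multiplicity at least $\binom dk$. Indeed, averaging over $\xi_1,\dots,\xi_k$ takes a $k$-th finite difference, and the average of the remaining signs concentrates exponentially at $0$. So $\|K_\phi\|_p^p$ is at least a constant times $d^{k(1-p)}$. For large $k$, this contradicts Lemma 6.4. ∎

## 7 Explicit Bounds

For $1<p<2$, define
$$\Lambda_p(\zeta)=\sup_{v\in\mathbb R}\frac{|\zeta e^{-\theta v}+\bar\zeta e^{\theta v}|}{2\cosh v}.$$
This is a norm on $\mathbb C\cong\mathbb R^2$. Let $W_p$ be the convex set with support function $\Lambda_p$.

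**Theorem 7.1.** For $1<p<2$, we have $\Omega_p\subset W_p$. In particular, $H(p):=h_p(i)$ satisfies
$$\sup_{0<u<\pi/2}\frac{\log(\cos^pu+\sin^pu)}{pu}\ \le\ H(p)\ \le\ \sup_{v>0}\frac{\sinh\theta v}{\cosh v}.\tag{5}$$
The set $\Omega_1$ is the closed unit disc, and the interiors of the $\Omega_p$ exhaust the open disc as $p\downarrow1$.

*Proof.* The inclusion is Lemma 7.3, and the lower bound in (5) is Fact 4.1. The same fact gives $h_p(\zeta)\to|\zeta|$ as $p\downarrow1$, since $|\cosh u\zeta|+|\sinh u\zeta|=1+u|\zeta|+O(u^2)$. The convergence is monotone, and hence uniform on $|\zeta|=1$. ∎

### 7.1 Growing an Ellipsoid

Fix $x_1,\dots,x_m$ in the unit ball and $|\zeta|=1$. Put $\Lambda=\Lambda_p(\zeta)$ and $r=1/\theta$. Let $X_j$ be the diagonal matrix of $j$-th coordinates, and let $X_y=\sum_jy_jX_j$. Then $\sum_jX_j^2\preceq I$.

Call a pair $(E,Q)$ of Hermitian $m\times m$ matrices *certified* if some positive semidefinite block matrix $(Z_{jk})_{0\le j,k\le d}$ satisfies
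$$Q=\sum_{j=0}^dZ_{jj},\qquad Z_{0j}+Z_{j0}=L_j:=\zeta X_jE+\bar\zeta EX_j\quad(j\ge1).$$
Certified pairs form a convex cone. They satisfy $Q\succeq0$ and
$$Q\succeq\zeta X_yE+\bar\zeta EX_y\qquad(\|y\|_2\le1).\tag{6}$$
To see this, contract $Z$ with the vector $(1,-y)$, and use $\sum_{j,k\ge1}y_jy_kZ_{jk}\preceq\sum_{j\ge1}Z_{jj}$. The latter holds because $yy^\top\preceq I$.

**Lemma 7.2.** For every $E_0\succ0$ there is a smooth path $E_u\succ0$, for $u\ge0$, such that $(E_u,\dot E_u)$ is certified and $\|E_u\|_r\le e^{2\Lambda u}\|E_0\|_r$.

*Proof.* Given $E\succ0$, let $S_j$ be the Hermitian solution of $E^rS_j+S_jE^r=L_j$. Put $B_j=S_jE^{r-1}$, so that $B_jE+EB_j^*=L_j$. With $B_0=\Lambda I$, the blocks $Z_{jk}=\Lambda^{-1}B_jEB_k^*$ certify $(E,Q(E))$ for
$$Q(E)=\Lambda E+\Lambda^{-1}\sum_{j\ge1}B_jEB_j^*.$$
In an eigenbasis of $E$, with eigenvalues $e_a$,
$$\operatorname{tr}(E^{r-1}B_jEB_j^*)=\sum_{a,b}e_b^r\cdot\frac{(e_ae_b)^{r-1}\,|\zeta e_b+\bar\zeta e_a|^2}{(e_a^r+e_b^r)^2}\cdot|(X_j)_{ab}|^2.$$
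The substitution $(e_a/e_b)^{r/2}=\exp v$ shows that the fraction is at most $\Lambda^2$. Also, $\sum_{j,a}|(X_j)_{ab}|^2\le1$ for every $b$. Hence $\operatorname{tr}(E^{r-1}Q(E))\le2\Lambda\operatorname{tr}E^r$.

The map $Q$ is smooth on positive definite matrices. Along $\dot E=Q(E)$, we have $E_u\succeq E_0$ and $\frac d{du}\operatorname{tr}E_u^r\le2r\Lambda\operatorname{tr}E_u^r$. The solution therefore exists for all $u$ and obeys the stated bound. ∎

**Lemma 7.3.** $h_p\le\Lambda_p$.

*Proof.* Fix a configuration. Start Lemma 7.2 at $E_0=\sqrt\mu\sqrt\mu^{\top}+\eta I$ with $\eta>0$. For a query $y$, put $k=e^{u\zeta X_y}\sqrt\mu$ and $a=E_u^{-1}k$. By (6),
$$\frac d{du}\,k^*E_u^{-1}k=a^*\big(\zeta X_yE_u+\bar\zeta E_uX_y-\dot E_u\big)a\le0.$$
Thus $k^*E_u^{-1}k\le1$ for all $u$. For $f=e^{u\zeta t}$, this gives $\|E_u^{-1/2}K_f\|_2\le1$. Since $1/p=1/(2r)+1/2$, Hölder's inequality gives
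$$\|K_f\|_p\le\|E_u\|_r^{1/2}\le e^{\Lambda u}\|E_0\|_r^{1/2}.$$
Let $\eta\to0$. ∎

### 7.2 The Logistic Loss and the Sigmoid

**Corollary 7.4.** The function $H$ is a decreasing bijection from $[1,2]$ to $[0,1]$. Let $\phi(t)$ be $\log(1+e^{\beta t})$ or $(1+e^{-\beta t})^{-1}$, with $\beta>0$. Then $p^*=1$ for $\beta\le\pi$, and $p^*=H^{-1}(\pi/\beta)$ for $\beta>\pi$. Moreover:

1. If $\beta=\pi(1+\eta)$ and $\eta\downarrow0$, then $p^*-1\sim\eta/\log(1/\eta)$.
2. If $\beta=10$, then $1.34<p^*<1.38$.
3. For all sufficiently large $\beta$, we have $9.4/\beta\le2-p^*\le11.7/\beta$.

*Proof.* Let $p=1+x$ with $x\downarrow0$. Taking $u=x$ in (5) gives $H(p)\ge x^x-O(x)$. With $s=e^{-2v/p}$, the upper bound in (5) is the supremum of $(s^x-s)/(1+s^p)$ over $0<s<1$. This is at most $\max_s(s^x-s)\le x^x$. So
$$H(1+x)=1-x\log(1/x)+O(x).\tag{7}$$
The function $H$ is convex in $1/p$, vanishes at $p=2$, and is positive for $p<2$. Together with (7) and $H(1)=1$, this makes it a continuous, strictly decreasing bijection.

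The zeros of $1+e^{\beta z}$ are the odd multiples of $i\pi/\beta$. If $H(p)<\pi/\beta$, none lies in the compact convex set $\Omega_p$, so both kernels are analytic near it. If $H(p)>\pi/\beta$, then $i\pi/\beta\in\operatorname{int}\Omega_p$, and neither kernel extends to the interior. This proves the formula for $p^*$, and (7) gives part 1.

For part 2, taking $u=1/4$ in (5) gives $H(1.34)>0.318>\pi/10$. The upper bound is unimodal in $v$, because its logarithmic derivative $\theta\coth\theta v-\tanh v$ decreases. At $p=1.38$, it peaks near $v=1.29$ and gives $H(1.38)\le\Lambda_{1.38}(i)<0.3136<\pi/10$.

For part 3, use $\sin^2u=1/5$ in the lower bound, and $\max_v v/\cosh v<0.6628$ in the upper bound. As $p\to2$, these give $0.269\le H(p)/(2-p)\le0.332$. ∎

The logistic loss is convex, so convex kernels attain every exponent in $[1,2)$. The kernel $|t|$ attains $2$, by part 1 of Theorem 5.1.

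## 8 An Adaptive and Dynamic Data Structure

**Theorem 8.1.** Fix $1<p<2$ and a real kernel $\phi$ that extends analytically to a neighborhood of $W_p$. Assume that real arithmetic and evaluation of this extension have unit cost. Let $L=d\log(1/\epsilon)+\log(1/\delta)$. There is a data structure that stores a nonempty $X$ with $|X|\le n$ and supports the following operations.

- Initialize$(X)$ takes $O(nd\log n)+\mathrm{poly}(L/\epsilon)$ time.
- InsertX$(x)$ and DeleteX$(x)$ take $\mathrm{poly}(L/\epsilon,\log n)$ time.
- Query$(y)$ takes $O(d(\sqrt L/\epsilon)^p)$ time.

After initialization and after each update, conditionally on the entire past, all queries are answered within $\epsilon$ with probability at least $1-\delta$. Updates and queries may both be adaptive.

*Proof.* Combine Lemmas 8.3 and 8.4, and rescale $\epsilon$. ∎

For the kernels of Corollary 7.4, the hypothesis holds whenever $\Lambda_p(i)<\pi/\beta$. At $\beta=10$ we may take $p=1.38$.

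**Algorithm 1.** Keep $X$ in a balanced search tree with subtree sizes. Query$(y)$ returns $\mathrm{PSE}_S(y)$ for a stored multiset $S$. After initialization and after each update, rebuild $S$ with fresh randomness:

1. Let $S$ be $\Theta(L/\epsilon^2)$ uniform samples from $X$, with $|S|$ a power of two.
2. Halve $S$ as in Lemma 6.2, with $\Delta=\Theta(\sqrt L)$ and the signs described in Lemma 8.3.

### 8.1 Correctness of Query

**Lemma 8.2.** There is a real $\psi$ with $\|\psi-\phi\|_\infty\le\epsilon$ and the following property. Given $m$ points, one can compute in $\mathrm{poly}(m,d,1/\epsilon)$ time a real matrix $F$ with $\operatorname{tr}F=O(m^{2-\theta})$, such that $\mathbf 1\mathbf 1^\top\preceq F$ and $\psi_y\psi_y^\top\preceq F$ for all unit $y$. Here $\psi_y=(\psi(\langle x_i,y\rangle))_{i\le m}$.

*Proof.* Take the contour at a small fixed distance $g$ from $W_p$. A Riemann sum for Cauchy's integral gives $\psi(t)=\operatorname{Re}\sum_lc_l/(w_l-t)$, with $O(1/\epsilon)$ nodes and $\sum_l|c_l|=O(1)$.

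For a node $w$, choose $|\zeta|=1$ with $\operatorname{Re}(\zeta w)=\Lambda+g$, where $\Lambda=\Lambda_p(\zeta)$. Put $J=\mathbf 1\mathbf 1^\top+I$. Consider the semidefinite program
$$\big(E,\ (2\Lambda+g)E-J\big)\text{ is certified},\qquad\operatorname{tr}E\le2m^{2-\theta}/g.$$
To see that it is feasible, start Lemma 7.2 at $E_0=J$ and set $E=\int_0^\infty e^{-(2\Lambda+g)u}E_u\,du$. Integration by parts gives $\int_0^\infty e^{-(2\Lambda+g)u}\dot E_u\,du=(2\Lambda+g)E-J$, so integrating the certificates gives a certificate for $E$. Also $\|E\|_r\le2m/g$ and $\operatorname{tr}E\le m^{1-\theta}\|E\|_r$.

Take any solution $E$, and put $A=\zeta(wI-X_y)$. By the certificate and (6), we have $E\succ0$ and
$$AE+EA^*\succeq gE+\mathbf 1\mathbf 1^\top.$$
Both statements have slack from the term $I$ in $J$, which absorbs the error of a polynomial-time solver. Let $k=(wI-X_y)^{-1}\mathbf 1$ and $a=E^{-1}k$. Testing against $a$ gives
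$$2|a^*\mathbf 1|\ge g\,k^*E^{-1}k+|a^*\mathbf 1|^2.$$
Hence $g\,k^*E^{-1}k\le1$, that is, $kk^*\preceq E/g$.

Let $E^{(l)}$ be the solution for the node $w_l$. By Cauchy–Schwarz, we may take
$$F=\mathbf 1\mathbf 1^\top+g^{-1}\Big(\sum_l|c_l|\Big)\sum_l|c_l|\operatorname{Re}E^{(l)},$$
with the real part taken entrywise. ∎

**Lemma 8.3.** Conditionally on the past, a rebuild produces an $O(\epsilon)$-coreset with probability at least $1-\delta$.

*Proof.* Given $m$ points, compute $F$. At least half of the columns of $F^{1/2}$ have length at most $(2\operatorname{tr}F/m)^{1/2}=O(m^{1-1/p})$. Sign these columns using Theorem 4.4. Then repeat on the remaining points with a new matrix $F$.

Each of the vectors $\mathbf 1$ and $\psi_y$ equals $F^{1/2}a$ for some $\|a\|_2\le1$. Take a union bound over $Y$ and over the $O(\log^2(L/\epsilon))$ signing stages of the rebuild. Each stage on $m$ points then contributes $O(m^{1-1/p}\sqrt L)$ to the signed sums, and these contributions decrease geometrically. Lemma 6.2 applies with $\Delta=O(\sqrt L)$. The data set is fixed before the fresh random bits are drawn, so the bound holds for every history. ∎

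### 8.2 Running Time

**Lemma 8.4.** Algorithm 1 meets the time bounds of Theorem 8.1.

*Proof.* Building the tree takes $O(nd\log n)$ time, and each tree update or sample takes $O(d\log n)$ time. A rebuild solves polynomially many semidefinite programs of size $\mathrm{poly}(L/\epsilon)$ and runs Theorem 4.4 on inputs of that size. A query evaluates the kernel at $O((\sqrt L/\epsilon)^p)$ points. ∎

## 9 Conclusion

For a fixed Lipschitz inner-product kernel that is not a polynomial, the sampling exponent $2$ can be lowered to $p^*(\phi)$, and no further, in the size of a summary. One family of convex sets determines this exponent for all such kernels, and the explicit bounds on these sets are close on the logistic examples. It remains open to find a closed form for $\Omega_p$, and to attain $p^*$ with polynomial update time.

## References

- [Ban98] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.
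- [BDGL18] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
- [BIW19] A. Backurs, P. Indyk, T. Wagner. Space and time efficient kernel density estimation in high dimensions. *NeurIPS*, 2019.
- [Car81] B. Carl. Entropy numbers, $s$-numbers, and eigenvalue problems. *J. Functional Analysis*, 1981.
- [CFI+26] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- [CKW24] M. Charikar, M. Kapralov, E. Waingarten. A quasi-Monte Carlo data structure for smooth kernel evaluations. *SODA*, 2024.
- [CS17] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.
- [CS19] M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. *FOCS*, 2019.
- [dB05] C. de Boor. Divided differences. *Surveys in Approximation Theory*, 2005.
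- [DVC+01] W. Dür, G. Vidal, J. I. Cirac, N. Linden, S. Popescu. Entanglement capabilities of nonlocal Hamiltonians. *Physical Review Letters*, 2001.
- [KL19] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- [LdlS11] V. Lafforgue, M. de la Salle. Noncommutative $L^p$-spaces without the completely bounded approximation property. *Duke Mathematical Journal*, 2011.
- [LP95] V. Liskevich, M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. AMS*, 1995.
- [LWW21] Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Computing*, 2021.
- [MNT20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.
- [PT20] J. M. Phillips, W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 2020.
- [QRS+22] L. Qin, A. Reddy, Z. Song, Z. Xu, D. Zhuo. Adaptive and dynamic multi-resolution hashing for pairwise summations. *IEEE BigData*, 2022.
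- [Sch42] I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 1942.
- [Wal35] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.
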